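# A short proof of the uniform strong consistency of a kernel estimator of the conditional tail-index

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goegebeur, Guillou and Stupfler proved that a kernel version of Hill's estimator is uniformly strongly consistent on compact sets interior to the support of the covariate, and they found its rate of convergence. Their model is a conditional heavy-tailed one, with a normalised slowly varying part and Hölder continuous dependence on the covariate. We give a short, self-contained proof of both results, based on a monotone estimating function and one Chernoff bound. The model and the kernel are the same as theirs. The growth and bias conditions on the bandwidth and the threshold are weaker, and the threshold need not depend regularly on the covariate.

**AMS Subject Classifications:** 62G05, 62G20, 62G32.

**Keywords:** Conditional tail-index, estimating function, mean excess, strong uniform consistency.

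## 1 Introduction

A distribution is heavy-tailed with tail-index $\gamma>0$ when its survival function is the product of $y^{-1/\gamma}$ and a slowly varying function. On the logarithmic scale, the excesses over a high threshold are then nearly exponential with mean $\gamma$. The estimator of Hill [14] is their average, that is, an empirical mean residual life of the log-data (see Davis and Resnick [5]).

When a covariate is recorded, the tail-index becomes a function of it. For random covariates, estimators of this function were proposed by Wang and Tsai [17], Daouia *et al.* [4], Goegebeur *et al.* [9] and Gardes and Stupfler [8], the last of whom obtain uniform weak consistency. Uniform strong consistency of the estimator of [9], with a rate, is due to Goegebeur, Guillou and Stupfler [10], and theirs is the only proof we know of. Related tools include the empirical process methods of Einmahl and Mason [6, 7] and the concentration inequalities of Boucheron and Thomas [1] for Hill's estimator without covariates. The recent inequality of Portier [16] has an elementary proof, but it concerns bounded VC-subgraph classes, whereas here the summands are unbounded and the kernel is only Hölder continuous. We use none of these results.

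The proof in [10] establishes uniform laws of large numbers for the numerator and the denominator of the estimator. This requires an expansion of their expectations, an exponential inequality for each, a bound on the oscillation of these expectations, and a count of the observations lying between two nearby thresholds. It relies on seven lemmas.

In this paper, we view the estimator as the root of an estimating function and determine only the *sign* of this function on either side of the target. The function is monotone in the threshold, so rounding the threshold in the appropriate direction costs nothing. No law of large numbers for the numerator or the denominator is then needed, nor any control of the oscillation of their expectations, nor any count of observations between thresholds. One exponential bound gives both the consistency and the rate.

The ingredients are classical, and our contribution is to combine them in this problem. Locating an estimator by the sign of an estimating function is the method of Huber [15], which Catoni [2] pairs with exponential bounds. Our monotonicity property is a form of the fact that age plus mean residual life is nondecreasing (see Hall and Wellner [11]). Discretising by monotonicity is the Glivenko–Cantelli argument, used for kernel estimators by Härdle *et al.* [12]. From [10] we keep the use of Karamata's representation to compare conditional tails, and of a polynomial grid followed by the Borel–Cantelli lemma, a device credited there to Härdle and Marron [13].

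Section 2 contains the statements and Section 3 their proofs. Two elementary lemmas are proved in the Appendix.

## 2 Main results

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of a pair $(X,Y)$ with values in $\mathbb R^d\times\mathbb R$. Fix a norm $\|\cdot\|$ on $\mathbb R^d$ and write $B(x,\varepsilon)$ for its closed balls. The following four assumptions are those of [10].

**(SP)** The covariate $X$ has a density $f$ whose support $S$ has nonempty interior. For $x\in S$ and $y\ge1$,
$$\bar F(y|x):=\mathbb P(Y>y\,|\,X=x)=y^{-1/\gamma(x)}L(y|x),$$
with $\gamma(x)>0$ and $L(\cdot|x)$ slowly varying at infinity.

**(A₁)** For each $x\in S$ there are $c_L(x)>0$ and a function $\alpha(\cdot|x)$ tending to $0$ at infinity such that
$$L(y|x)=c_L(x)\exp\left(\int_1^y\frac{\alpha(v|x)}{v}\,dv\right),\qquad y\ge1.$$

**(A₂)** The functions $f$ and $\gamma$ are positive on $S$. The functions $f$, $\gamma$, $\log c_L$ and $\alpha(y|\cdot)$ are Hölder continuous on $S$, the last one uniformly in $y\ge1$, with respective exponents $\eta_f$, $\eta_\gamma$, $\eta_{c_L}$ and $\eta_\alpha$.

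**(K)** The kernel $K$ is a probability density on $\mathbb R^d$, vanishes outside $B(0,1)$, and is Hölder continuous with exponent $\eta_K>0$.

Given nonrandom positive bandwidths $h=h_n\to0$ and thresholds $\omega_{n,x}$, the estimator is
$$\hat\gamma_n(x):=\frac{\sum_{i=1}^nK\big((x-X_i)/h\big)\,(\log Y_i-\log\omega_{n,x})\,\mathbb 1_{\{Y_i>\omega_{n,x}\}}}{\sum_{i=1}^nK\big((x-X_i)/h\big)\,\mathbb 1_{\{Y_i>\omega_{n,x}\}}},\tag{1}$$
with an arbitrary value when the denominator vanishes. Let $\Omega$ be a compact subset of the interior of $S$, and put
$$\eta:=\eta_\gamma\wedge\eta_{c_L}\wedge\eta_\alpha,\qquad\bar\alpha(y|x):=\sup_{t\ge y}|\alpha(t|x)|,\qquad v_n(x):=\sqrt{\frac{nh^d\,\bar F(\omega_{n,x}|x)}{\log n}}.$$

The first result is uniform strong consistency.

**Theorem 1.** *Suppose that (SP), (A₁), (A₂) and (K) are satisfied, together with the conditions*

- $\inf_{x\in\Omega}v_n(x)\to\infty$;
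- $\inf_{x\in\Omega}\omega_{n,x}\to\infty$;
- $h^\eta\sup_{x\in\Omega}\log\omega_{n,x}=O(1)$;
- $\sup_{x\in\Omega}\bar\alpha(y|x)\to0$ *as* $y\to\infty$.

*Then $\sup_{x\in\Omega}|\hat\gamma_n(x)-\gamma(x)|\to0$ almost surely.*

The second result gives the rate under a condition on the bias.

**Theorem 2.** *Suppose, in addition to the hypotheses of Theorem 1, that*
$$\limsup_{n\to\infty}\ \sup_{x\in\Omega}v_n(x)\{\bar\alpha(\omega_{n,x}|x)\vee h^\eta\}<\infty.\tag{2}$$
*Then $\sup_{x\in\Omega}v_n(x)|\hat\gamma_n(x)-\gamma(x)|=O(1)$ almost surely.*

These statements contain Theorems 1 and 2 of [10]. (All our comparisons refer to the first preprint version of that paper.) Indeed, let $\Delta_{n,x}(\varepsilon):=\sup_{z\in B(x,\varepsilon)}|\log\omega_{n,x}-\log\omega_{n,z}|$. Theorem 1 of [10] has $o(1)$ in place of our $O(1)$ in the third condition. It also requires
$$\sup_{x\in\Omega}\Delta_{n,x}(h)\to0\qquad\text{and}\qquad\limsup_{n\to\infty}\ \sup_{x\in\Omega}v_n(x)\Delta_{n,x}(n^{-b})<\infty$$
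for some $b\ge1/d+1/(2\eta_K)$. Theorem 2 of [10] assumes (2) with $h^\eta$ replaced by the eventually larger quantity $h^{\eta_f}\vee h^\eta\log\omega_{n,x}\vee\Delta_{n,x}(h)$.

## 3 Proofs of the main results

Both theorems follow from one bound in terms of
$$r_n(x):=\frac1{v_n(x)}+\bar\alpha(\omega_{n,x}|x)+h^\eta .$$
Under the hypotheses of Theorem 1, $\sup_\Omega r_n\to0$. Moreover, for large $n$ we have $h\le1$ and $1\le v_n(x)\le\sqrt n$ on $\Omega$, so that
$$h\ge1/n,\qquad\bar F(\omega_{n,x}|x)\ge1/n,\qquad r_n(x)\ge1/n.\tag{3}$$
From now on, all constants, all $O(\cdot)$ terms and the phrase "for large $n$" are uniform in $x\in\Omega$. We write $Z:=\log(Y\vee1)$ and $Z_i:=\log(Y_i\vee1)$.

**Proposition 1.** *Under the hypotheses of Theorem 1, there is a constant $C$ such that, outside an event of probability $O(n^{-2})$,*
$$\forall x\in\Omega,\qquad|\hat\gamma_n(x)-\gamma(x)|\le3Cr_n(x).$$

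**Proof of Proposition 1.** Throughout, $n$ is large, and $a$, $c_1$, $C_1$ and $V$ are given by Lemma 1 of the Appendix. Let $w(x,z):=K((x-z)/h)/\|K\|_\infty\in[0,1]$, and define the estimating function
$$D(x,u,m):=\sum_{i=1}^nw(x,X_i)\,(Z_i-m)\,\mathbb 1_{\{Z_i>u\}}.$$
It has two properties.

**(a)** If $u=\log\omega_{n,x}$ and $D(x,u,m)\neq0$, then the denominator in (1) is positive and $\hat\gamma_n(x)+u-m$ has the sign of $D(x,u,m)$.

**(b)** The map $u\mapsto D(x,u,m)$ is nondecreasing on $(-\infty,m]$, because raising $u$ within this range only deletes nonpositive terms.

Set $q:=1+4/\eta_K$ and $p:=(q+2)(d+2)$. The grid $G_n:=(n^{-q}\mathbb Z\cap[-n,n])^{d+2}$ has at most $n^p$ points. Let $C\ge C_1+1$ be a constant, to be fixed below. For $x\in\Omega$ and $\sigma\in\{-1,1\}$, write $u:=\log\omega_{n,x}$ and $\delta:=Cr_n(x)$, and choose a nonrandom point $(x',u',m)\in G_n$ with
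$$\|x'-x\|=O(n^{-q}),\qquad0\le\sigma(u'-u)\le\frac1n,\qquad|m-u-\gamma(x)-2\sigma\delta|\le\frac1n.\tag{4}$$
This is possible because $u=O(\log n)$ by Lemma 1(iv). Since $\delta\to0$ uniformly and $\inf_\Omega\gamma>0$, we have
$$u\vee u'\le m\le u'+\bar\gamma+1,\qquad\text{where }\bar\gamma:=\sup_\Omega\gamma.\tag{5}$$
By (3), $\|x'-x\|\le h$. Hence $w(x,\cdot)$ and $w(x',\cdot)$ both vanish outside $B(x,2h)\subset V$.

We first move to the grid. By Lemma 1(iv) and Markov's inequality, the event
$$E_n:=\Big\{\sum_{i=1}^nZ_i\mathbb 1_{\{X_i\in V\}}>n^3\Big\}$$
has probability $O(n^{-2})$. By (K) and (3), $\sup_z|w(x,z)-w(x',z)|=O((n^{-q}/h)^{\eta_K})=O(n^{-4})$. As $|Z_i-m|\le Z_i+n$, it follows that outside $E_n$,
$$|D(x,u',m)-D(x',u',m)|\le O(n^{-4})(n^3+n^2)\le1.$$
By (b), (4) and (5), we therefore have, outside $E_n$,
$$\sigma D(x,u,m)\le\sigma D(x,u',m)\le\sigma D(x',u',m)+1.\tag{6}$$

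We next find the sign at the grid point. The variable $\sigma D(x',u',m)$ is a sum of $n$ independent copies of $WR$, where
$$W:=w(x',X)\mathbb 1_{\{Z>u'\}},\qquad R:=\sigma(Z-m).$$
Let $z\in B(x,2h)$. Lemma 1(ii), (3) and (4) give
$$\mathbb E(R\,|\,X=z,Z>u')\le C_1r_n(x)+\frac1n-2\delta\le-\delta.$$
With $\theta:=1\wedge(a/2)$, Lemma 1(i) and (5) give
$$\mathbb E(e^{\theta|R|}\,|\,X=z,Z>u')\le e^{\bar\gamma+1}\,\mathbb E(e^{\theta(Z-u')}\,|\,X=z,Z>u')\le2e^{\bar\gamma+1}=:A.$$
Thus $\mathbb E(WR)\le-\delta\,\mathbb E(W)$ and $\mathbb E(We^{\theta|R|})\le A\,\mathbb E(W)$. Furthermore, by Lemma 1(iii),
$$n\,\mathbb E(W)\ge c_1n\bar F(\omega_{n,x}|x)\int w(x',z)\,dz=\frac{c_1}{\|K\|_\infty}\,v_n^2(x)\log n.$$
Since $\delta v_n(x)\ge C$, Lemma 2 yields
$$\mathbb P\big(\sigma D(x',u',m)\ge-1\big)\le e\,n^{-\kappa C^2},\qquad\kappa:=\frac{c_1\theta^2}{4A\|K\|_\infty}.\tag{7}$$
The constant $\kappa$ does not depend on $C$, so we may fix $C$ such that $\kappa C^2\ge p+2$.

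As $x$ and $\sigma$ vary, at most $2n^p$ distinct events appear in (7). Their union with $E_n$ has probability $O(n^{-2})$. Outside this union, (6) shows that $\sigma D(x,u,m)<0$ for every $x\in\Omega$ and both signs $\sigma$. By (a) and (4),
$$\sigma\big(\hat\gamma_n(x)-\gamma(x)\big)<\sigma\big(m-u-\gamma(x)\big)\le2\delta+\frac1n\le3Cr_n(x).\qquad\blacksquare$$

**Proof of Theorem 1.** By the Borel–Cantelli lemma, almost surely the bound of Proposition 1 holds for all large $n$. The claim follows since $\sup_\Omega r_n\to0$. ∎

**Proof of Theorem 2.** Multiply the same bound by $v_n(x)$, and observe that (2) gives $\sup_\Omega v_nr_n=O(1)$. ∎

## Appendix: Auxiliary results and proofs

The first lemma collects what is needed from the model.

**Lemma 1.** *Under the hypotheses of Theorem 1, there are positive constants $a,c_1,C_1$ and a compact set $V\subset S$ with the following properties. For large $n$, if $x\in\Omega$, $u=\log\omega_{n,x}$, $z\in B(x,2h)$ and $|u'-u|\le1/n$, then*

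*(i) $\mathbb P(Z-u'>s\,|\,X=z,Z>u')\le e^{-as}$ for all $s\ge0$;*

*(ii) $|\mathbb E(Z-u\,|\,X=z,Z>u')-\gamma(x)|\le C_1r_n(x)$;*

*(iii) $f(z)\,\mathbb P(Z>u'\,|\,X=z)\ge c_1\bar F(\omega_{n,x}|x)$;*

*(iv) $B(x,2h)\subset V$, $\ \mathbb E(Z\mathbb 1_{\{X\in V\}})<\infty$ and $u\le C_1\log n$.*

**Proof of Lemma 1.** By (SP) and (A₁), for $z\in S$ and $t\ge0$,
$$\mathbb P(Z>t\,|\,X=z)=c_L(z)\exp\Big(-\int_0^t\lambda(s|z)\,ds\Big),\qquad\lambda(s|z):=\frac1{\gamma(z)}-\alpha(e^s|z).\tag{8}$$
Take $\rho\in(0,1]$ so small that the compact set $V:=\bigcup_{x\in\Omega}B(x,\rho)$ lies in $S$. The functions $f$ and $\gamma$ are bounded away from $0$ on $V$. Hence (A₂) provides a constant $M$ such that, for $x\in\Omega$, $z\in B(x,\rho)$ and $t\ge0$,
$$|\lambda(t|z)-\lambda(t|x)|\vee|\log c_L(z)-\log c_L(x)|\le M\|z-x\|^\eta.\tag{9}$$
In particular,
$$|\lambda(t|z)-1/\gamma(x)|\le\bar\alpha(e^t|x)+M\|z-x\|^\eta.\tag{10}$$
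Let $a:=1/(2\sup_\Omega\gamma)$ and $a':=a+1/\inf_\Omega\gamma$. After decreasing $\rho$, we can find $t_0\ge0$ such that the right-hand side of (10) is at most $a$ whenever $t\ge t_0$. Then
$$a\le\lambda(t|z)\le a'\qquad\text{for all }t\ge t_0\text{ and }z\in V.\tag{11}$$
Take $n$ so large that $2h\le\rho$ and $u\ge t_0+1$ for every $x\in\Omega$.

(i) By (8), the probability equals $e^{-\Lambda(s)}$, where $\Lambda(s):=\int_{u'}^{u'+s}\lambda(t|z)\,dt$. By (11), $\Lambda(s)\ge as$.

(ii) The left-hand side of (10) is at most $a$ for $t\in[u-1/n,u]$, and at most $\beta:=\bar\alpha(\omega_{n,x}|x)+M(2h)^\eta$ for $t\ge u$. So $|\Lambda(s)-s/\gamma(x)|\le a/n+\beta s$. Both $\Lambda(s)$ and $s/\gamma(x)$ are at least $as$, whence
$$\begin{aligned}|\mathbb E(Z-u'\,|\,X=z,Z>u')-\gamma(x)|&=\Big|\int_0^\infty\big(e^{-\Lambda(s)}-e^{-s/\gamma(x)}\big)\,ds\Big|\\&\le\int_0^\infty\Big(\frac an+\beta s\Big)e^{-as}\,ds=\frac1n+\frac\beta{a^2}.\end{aligned}$$
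Replacing $Z-u'$ by $Z-u$ adds at most $1/n$, and $2/n+\beta/a^2=O(r_n(x))$ by (3).

(iii) By (8), (9) and (11),
$$\Big|\log\frac{\mathbb P(Z>u'\,|\,X=z)}{\mathbb P(Z>u\,|\,X=x)}\Big|\le\frac{a'}n+M(2h)^\eta(1+u)=O(1).$$
The denominator on the left is $\bar F(\omega_{n,x}|x)$, and $f(z)\ge\inf_Vf>0$.

(iv) The inclusion holds because $2h\le\rho$. By (8) and (11), $\mathbb P(Z>t\,|\,X=z)\le e^{-a(t-t_0)}$ for all $z\in V$ and $t\ge t_0$, which proves integrability. Taking $z=x$ and $t=u$ and using (3), we get $u\le t_0+a^{-1}\log n$. ∎

The second lemma is a standard bound of the type introduced by Chernoff [3].

**Lemma 2.** *Let $(W_i,R_i)$, $1\le i\le n$, be independent copies of a pair $(W,R)$ with $0\le W\le1$. Suppose that, for some $\theta,\delta\in(0,1]$ and $A\ge1$,*
$$\mathbb E(We^{\theta|R|})\le A\,\mathbb E(W)\qquad\text{and}\qquad\mathbb E(WR)\le-\delta\,\mathbb E(W).$$
*Then*
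$$\mathbb P\Big(\sum_{i=1}^nW_iR_i\ge-1\Big)\le\exp\Big(1-\frac{\theta^2\delta^2}{4A}\,n\,\mathbb E(W)\Big).$$

**Proof of Lemma 2.** The exponential series shows that $e^{ty}\le1+ty+t^2e^{|y|}$ for $t\in[0,1]$ and $y\in\mathbb R$. Put $s:=\theta\delta/(2A)\le1$, and take $t=sW$ and $y=\theta R$. Since $W^2\le W$,
$$\mathbb E(e^{s\theta WR})\le1+(s^2A-s\theta\delta)\,\mathbb E(W)\le\exp\Big(-\frac{\theta^2\delta^2}{4A}\,\mathbb E(W)\Big).$$
By Markov's inequality, the probability to be bounded is at most $e^{s\theta}\,[\mathbb E(e^{s\theta WR})]^n$, and $s\theta\le1$. ∎
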